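# On classification with nonignorable missing data and no instrument: a sharp margin threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-group classification when labels are missing nonignorably and neither an instrument nor external data is available. The selection probability is only assumed to be bounded away from zero and $s$-Hölder in the covariates, $0<s\le1$. Suppose that the covariate distribution satisfies a Cheeger inequality and that the best classifier is not constant. We show that Tsybakov's margin condition with exponent $\alpha>1/s$ then identifies the best classifier, although the regression function can remain unidentified. For $\alpha\le1/s$ identification can fail, even in the exponential tilting model, which contradicts an earlier consistency claim.

Above the threshold, and given the constants in the selection and margin assumptions, we construct a strongly optimal classifier. If the best classifier and the selection probability belong to a list of $N$ candidate pairs, the minimax excess error, in the worst case over lists and covariate spaces, has order $(\log N/n)^{\theta}$, where
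$$\frac1\theta=1+\frac{(2s+1)(2\alpha s-1)}{(\alpha s-1)^2}.$$
Under Massart's condition on a compact space, any VC class containing the best classifier is learned at the complete-data rate $O(\log n/n)$.

**Keywords** Classification, nonignorable missing data, identification, margin condition, isoperimetry, minimax rate.

## 1 Introduction

A label $Y\in\{0,1\}$ is missing nonignorably when the chance of observing it depends on $Y$ as well as on the covariate $X$. Let $\delta=1$ if $Y$ is observed and $\delta=0$ otherwise. Much of the literature uses the model of Kim and Yu (2011),
$$\pi(x,y):=P\{\delta=1\mid X=x,Y=y\}=\big[1+\exp\{g(x)+\gamma y\}\big]^{-1},\tag{1}$$
with $g$ and $\gamma$ unknown. Even this model is not identified. Kim and Yu use external data. Shao and Wang (2016) use an instrument, that is, a relevant covariate known to be absent from $g$.

Mojirsheibani (2021) raised the possibility that classification needs neither device, since its target is only a decision rule. Theorem 3 and Corollary 1 of that paper assert strong optimality of a kernel classifier under regularity conditions alone. Example 1 below shows that no classifier has this property. The later paper of Mojirsheibani, Pouliot and Shakhbandaryan (2022) assumes an instrument. The question remains whether the best classifier can be learned when the model is not identified.

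We show that it can, and that model (1) is not needed. Our standing assumptions are that $\pi$ is bounded below and $s$-Hölder in $x$, that the law of $X$ satisfies a Cheeger inequality, and that the best classifier is not constant. Our contributions are three-fold.

First, the best classifier is identified under the margin condition of Mammen and Tsybakov (1999) with exponent $\alpha>1/s$, and this threshold is exact (Theorem 1). The regression function can still be unidentified at almost every point (Example 2).

Second, for known selection and margin constants, we construct a classifier whose error converges almost surely to the optimal error, with an exponential bound (Theorem 3). This is the conclusion sought by Mojirsheibani (2021). It holds on any separable metric space and needs no smoothness of the regression function.

Third, we find the cost of the missingness. Under Massart's condition on a compact space, VC classes are learned at the usual complete-data rate (Theorem 4). For finite $\alpha$ a new exponent $\theta$ appears, and it is optimal in the worst case over finite models (Theorem 5).

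Other results without instruments restrict the model further. They assume a normal or related outcome law (Miao et al. (2016)), a linear outcome equation (Kim and Lee (2025)), or selection that depends on the label only (Sportisse et al. (2023)). Li et al. (2023) identify a mean, and Cui and Tchetgen Tchetgen (2021) a treatment rule, without identifying the whole model, but they use a shadow variable or an instrument. To our knowledge, the margin condition has been used in this literature to speed up convergence, and not to obtain identification.

Several ingredients have precedents. Separating a rough signal from a continuous nuisance underlies regression discontinuity designs (Hahn et al. (2001)) and work on spatial confounding (Paciorek (2010)). Audibert and Tsybakov (2007) observed that a large margin exponent prevents a smooth regression function from crossing $1/2$. Wei et al. (2021) used expansion of the covariate law to analyze self-training. Selection through tests attached to pairs of candidates goes back to Birgé (1983) and Yatracos (1985).

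Section 2 presents the main results, Section 3 gives examples, and Section 4 contains the proofs.

## 2 Main results

### 2.1 Background and identification

Let $X$ take values in a separable metric space $\mathcal X$ and have law $\mu$. The data $\mathbb D_n$ consist of $n$ independent copies of $(X,\delta,\delta Y)$. Put
$$\eta(x)=P\{Y=1\mid X=x\},\qquad \Delta=2\eta-1,\qquad \psi_B=I\{\Delta>0\},\qquad G(u)=\mu\{|\Delta|\le u\}.$$
The best classifier is $\psi_B$. With $L(\psi)=P\{\psi(X)\ne Y\}$ and $L^*=L(\psi_B)$,
$$L(\psi)-L^*=\int|\Delta|\,I\{\psi\ne\psi_B\}\,d\mu\le\mu\{\psi\ne\psi_B\}.\tag{2}$$
For a data-based classifier, $L_n$ denotes its error conditional on $\mathbb D_n$.

Fix $0<s\le1$, $\Lambda>0$ and $W\ge1$. Let $\Pi$ be the class of all $p:\mathcal X\times\{0,1\}\to[1/W,1]$ such that $|p(x,y)-p(x',y)|\le\Lambda\operatorname{dist}(x,x')^s$.

**Assumption A1.** $\pi\in\Pi$.

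**Assumption A2** (Cheeger inequality). For some $\kappa<\infty$ and every bounded Lipschitz function $f$,
$$\inf_{z\in\mathbb R}\int|f-z|\,d\mu\le\kappa\int|\nabla f|\,d\mu,\qquad |\nabla f|(x):=\limsup_{x'\to x}\frac{|f(x')-f(x)|}{\operatorname{dist}(x,x')},$$
with $|\nabla f|=0$ at isolated points.

**Assumption A3.** $\rho\le\mu\{\psi_B=1\}\le1-\rho$ for some $\rho>0$.

Assumption A1 allows $\gamma$ in (1) to be an unknown function of $x$. Assumption A2 is a quantitative form of connectedness. It holds for every log-concave law on $\mathbb R^d$ (Bobkov (1999)) and for the uniform law on a bounded connected Lipschitz domain. It is preserved when $\mu$ is multiplied by a density bounded away from zero and infinity. Example 3 shows that neither A2 nor A3 can simply be omitted.

The margin conditions of Tsybakov and of Massart are, respectively,

**M($\alpha$):** $G(u)\le C_0u^\alpha$ for all $u>0$, where $0<\alpha<\infty$;

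**M($\infty$):** $|\Delta(X)|\ge\Delta_0$ almost surely, for some $0<\Delta_0\le1$.

**Theorem 1.** *(i) Suppose that two laws of $(X,Y,\delta)$ give the same law to $(X,\delta,\delta Y)$. If both satisfy A1–A3 and $G(u)=o(u^{1/s})$ as $u\downarrow0$, then their best classifiers agree $\mu$-almost everywhere.*

*(ii) For every $s\in(0,1]$ and $d\ge1$ there are two laws, with $X$ uniform on $[-1,1]^d$, that give the same law to $(X,\delta,\delta Y)$ and have the following properties. Both satisfy (1), A1–A3 and M($1/s$), for suitable constants. For every $n$, every classifier has $EL_n-L^*\ge1/192$ under one of them. When $s=1$, the functions $\eta$ and $g$ are analytic.*

Thus $o$ cannot be replaced by $O$ in part (i). The case $s=1$ shows that further smoothness of $\pi$ does not lower the threshold below $\alpha=1$.

The reason for part (i) is easiest to see under M($\infty$). The data determine $q_y(x)=P\{\delta=1,Y=y\mid X=x\}$, and
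$$q_0(x)/\pi(x,0)+q_1(x)/\pi(x,1)=1.$$
This is one equation in two unknowns. Across the decision boundary, however, $(q_0,q_1)$ jumps while $\pi$ does not, so the two sides give two equations. Competing models must therefore agree along the boundary, and connectedness forces them to make the same decisions elsewhere.

### 2.2 The proposed classifier

A *candidate* is a pair $\omega=(\psi,p)$, where $\psi$ is a classifier and $p\in\Pi$. Write $\sigma=2\psi-1$ and $w_y=1/p(\cdot,y)$, and define the observable variables
$$R_\omega=\delta\,w_Y(X)-1,\qquad M_\omega=\delta\,w_Y(X)(2Y-1).$$
For the true pair $(\psi_B,\pi)$ we have $E[R_\omega\mid X]=0$ and $E[\sigma M_\omega\mid X]=|\Delta(X)|$. We test both properties against a few functions of $X$.

A *level* is a quadruple $(t,\tau,a,b)$ with $0<\tau\le t\le1$ and $0<b\le a$. Put
$$t_0=\frac{t}{2W},\qquad \zeta=\frac{t\tau}{32W^3}.$$
For an ordered pair of candidates $(\omega,\omega')$, with primes referring to $\omega'$, define
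$$D=w_0w_1'-w_1w_0',\qquad T=w_0w_1'+w_1w_0',\qquad Q=2w_0w_1,$$
$$S=\Big\{|D|\ge t_0,\ \ \sigma\,\frac{Q-T}{D}\le\frac\tau4\Big\},\qquad B=\{\psi=0,\ \psi'=1,\ D\le2t_0\}.\tag{3}$$
The five *test functions* of this pair are
$$\phi_1=I_S,\quad \phi_2=\frac{t_0\sigma Q}{2W^2D}I_S,\quad \phi_3=\frac{t_0\sigma T}{2W^2D}I_S,\quad \phi_4=\frac{Q}{2W^2}I_B,\quad \phi_5=\frac{T}{2W^2}I_B.$$
Since $2\le Q,T\le2W^2$, all of them are bounded by one in absolute value.

Let $\mathcal C$ be a finite list of candidates and let $P_n$ denote the sample average. A candidate $\omega\in\mathcal C$ *passes* the level if, for every $\omega'\in\mathcal C$ and every test function $\phi$ of $(\omega,\omega')$ or $(\omega',\omega)$,
$$|P_n[\phi R_\omega]|\le\zeta\,(P_n|\phi|+b),\tag{4}$$
$$P_n\big[|\phi|(\sigma M_\omega-t)\big]\ge-5ta,\qquad P_n\big[|\phi|(\sigma M_\omega-\tau)\big]\ge-5\tau b.\tag{5}$$
We call $\omega$ *accurate* at the level if
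$$\mu\Big\{\psi\ne\psi_B\ \text{ or }\ \max_y|w_y-1/\pi(\cdot,y)|>\zeta/2\Big\}\le\frac{\zeta b}{2W}.\tag{6}$$

Throughout, $c_1,c_2,\dots$ are positive constants that depend only on $s,\Lambda,W,\kappa,\rho$ and, where a margin condition is assumed, on $(\alpha,C_0)$ or $\Delta_0$. They have no other dependence on $\mathcal X$ or its dimension.

**Theorem 2.** *Assume A1–A3, and take a level with $G(3t)\le a$ and $G(3\tau)\le b$. Let $\mathcal C$ be a nonrandom list of $N$ candidates that contains an accurate candidate $\omega$. With probability at least*
$$1-44N\exp\{-n\zeta^2b/(44W^2)\},$$
*the candidate $\omega$ passes, and every candidate $(\psi',p')$ that passes satisfies*
$$\mu\{\psi'\ne\psi_B\}\le c_1\big(a\,t^{-1/s}+b\,(t\tau)^{-1/s}\big).\tag{7}$$

We now fix a sequence of levels $j=1,2,\dots$ that balances the two terms in (7). Under M($\alpha$) with $1/s<\alpha<\infty$, take
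$$t_j=2^{-j},\qquad \tau_j=t_j^{\alpha s/(\alpha s-1)},\qquad a_j=C_0(3t_j)^\alpha,\qquad b_j=C_0(3\tau_j)^\alpha,$$
and put
$$\nu=\frac{s(2\alpha s-1)}{(\alpha s-1)^2},\qquad \frac1\theta=1+\Big(2+\frac1s\Big)\nu.\tag{8}$$
Under M($\infty$), take $t_j=\tau_j=\Delta_0/4$ and $a_j=b_j=2^{-j}$, and put $\nu=0$ and $\theta=1$.

Let $J(\omega)$ be the largest $J\in\{0,\dots,n\}$ such that $\omega$ passes levels $1,\dots,J$. The proposed classifier $\widehat\psi_n$ is the classifier of the first candidate in $\mathcal C$ that maximizes $J(\omega)$.

### 2.3 Strong optimality and rates

**Theorem 3.** *Let $1/s<\alpha\le\infty$. There is a sequence of candidates, depending only on $\mathcal X$ and $\Pi$, with the following property. Let $\widehat\psi_n$ be built from its first $n$ members. Then for every law satisfying A1–A3 and M($\alpha$), every $0<\varepsilon<1$, and all $n$ large enough (depending on the law and on $\varepsilon$),*
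$$P\{L_n(\widehat\psi_n)-L^*>\varepsilon\}\le\exp\{-c_2n\varepsilon^{1/\theta}\}.$$
*In particular, $L_n(\widehat\psi_n)\to L^*$ almost surely.*

For $\mathcal F\subset\Pi$, let $\mathcal N(r,\mathcal F)$ be the smallest number of supnorm balls of radius $r$, with centers in $\Pi$, that cover $\mathcal F$. We adopt the usual measurability conventions for VC classes.

**Theorem 4.** *Assume A1–A3 and M($\alpha$), with $1/s<\alpha\le\infty$. Suppose that $\psi_B$ belongs to a known class $\Psi$ of VC dimension $V\ge1$, and that $\pi$ belongs to a known totally bounded class $\mathcal F\subset\Pi$. For every $n\ge2$ and $0<\varepsilon<1$ there is a classifier, depending on the constants in the assumptions, such that*
$$P\{L_n-L^*>\varepsilon\}\le90\,(n+1)^V\,\mathcal N(c_3\varepsilon^\nu,\mathcal F)\exp\{-c_4n\varepsilon^{1/\theta}\}.$$
*Under M($\infty$) one classifier serves for all $\varepsilon$, and*
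$$EL_n-L^*\le c_5\,\frac{V\log n+\log\mathcal N(c_3,\mathcal F)}{n}.\tag{9}$$

If $\mathcal X$ is compact, we may take $\mathcal F=\Pi$ by the Arzelà–Ascoli theorem. The covering number in (9) does not depend on $n$. So (9) has the order $V\log n/n$ that Massart and Nédélec (2006) obtain with all labels observed, although the selection mechanism is nonparametric and unidentified.

For finite $\alpha$ the missingness does change the exponent. Let $\mathcal P(\mathcal C)$ be the set of laws that satisfy A1–A3 and M($\alpha$) and have $(\psi_B,\pi)\in\mathcal C$.

**Theorem 5.** *Let $1/s<\alpha<\infty$, $N\ge2$ and $n\ge\log_2N$.*

*(i) For every $\mathcal X$ and every list $\mathcal C$ of at most $N$ candidates,*
$$\sup_{\mathcal P(\mathcal C)}\{EL_n(\widehat\psi_n)-L^*\}\le c_6(\log N/n)^\theta.$$

*(ii) Suppose that $W\ge3$, $\Lambda\ge1$, $\kappa\ge1$, $\rho\le1/5$ and $C_0\ge11\cdot64^\alpha$. Put $k=\lfloor\log_2N\rfloor$. There are a set $\mathcal X\subset\mathbb R^k$ and a list $\mathcal C$ of at most $N$ candidates, depending on $n$, such that every classifier satisfies*
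$$\sup_{\mathcal P(\mathcal C)}\{EL_n-L^*\}\ge c_7(\log N/n)^\theta.$$

With all labels observed, the corresponding exponent is $(1+\alpha)/(2+\alpha)$; see Tsybakov (2004) and Massart and Nédélec (2006). The exponent $\theta$ is strictly smaller. It tends to $0$ as $\alpha\downarrow1/s$ and to $1$ as $\alpha\to\infty$.

**Remark 1.** Under M($\infty$), Theorems 3 and 4 remain true if A2 is replaced by the assumption that $\mu$ has compact connected support. The constants then depend on $\mu$. The proof follows Lemma 4.

**Remark 2.** The condition $\alpha s>1$ is a real restriction. It excludes logistic regression with Gaussian covariates, where $\alpha=1$. Our classifiers use $\Pi$ and the margin constants, for which conservative values suffice as long as $\alpha s>1$. We do not address adaptation or computational cost. Theorem 5 is a worst-case statement, and we do not determine the exact rate for the whole class $\Pi$ on a fixed cube when $\alpha<\infty$.

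## 3 Examples

Write $\langle u\rangle^s=\operatorname{sgn}(u)|u|^s$, with $\operatorname{sgn}(0)=1$. This function is increasing and $s$-Hölder with constant $2$.

EXAMPLE 1. *[Failure at the threshold.]* Let $X$ be uniform on $[-1,1]^d$ and put
$$q(x)=\tfrac12+\tfrac16\big(\langle x_1-\tfrac12\rangle^s+\langle x_1+\tfrac12\rangle^s\big)\in[\tfrac16,\tfrac56].$$
Let $\delta$ be a fair coin independent of $X$. For $\gamma=\pm\log4$, set
$$P\{Y=1\mid X,\delta=1\}=q,\qquad P\{Y=1\mid X,\delta=0\}=\frac{qe^\gamma}{1-q+qe^\gamma}.$$
The law of the data does not depend on $\gamma$. Model (1) holds with $g=-\log(1-q+qe^\gamma)$, so A1 holds, and A2 holds on the cube. Moreover,
$$\Delta=q+\frac{qe^\gamma}{1-q+qe^\gamma}-1$$
has derivative at least one as a function of $q$. For $\gamma=\log4$ it vanishes at $q=1/3$, that is, at $x_1=-1/2$. For $\gamma=-\log4$ it vanishes at $q=2/3$, that is, at $x_1=1/2$.

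It follows that $|\Delta|\ge|x_1\pm\frac12|^s/6$ and $G(u)\le(6u)^{1/s}$. The best classifiers are $I\{x_1>-1/2\}$ and $I\{x_1>1/2\}$, so A3 holds. They disagree on $\{|x_1|\le1/4\}$, which has mass $1/4$ and on which $|\Delta|\ge1/24$ under both laws. By (2), the two excess errors of any classifier add up to at least $1/96$.

**Remark 3.** For $s=1$, both laws satisfy the assumptions of Theorem 3 and Corollary 1 of Mojirsheibani (2021), with the tilt class $\{e^{\gamma y}:|\gamma|\le\log4\}$. Those results therefore fail as stated. In the proof of Theorem 2 there, the display before (54) uses $E[\delta\mid X,Y]=\pi_\varphi(X,Y)$ for every candidate tilt $\varphi$, whereas this holds only for the true mechanism.

EXAMPLE 2. *[The classifier is identified but $\eta$ is not.]* Let $X$ be uniform on $[-1,1]$, with $\eta(x)=1/2+\operatorname{sgn}(x)/4$ and $\pi\equiv1/2$. The same law of the data arises from
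$$\eta'(x)=\eta(x)+\frac{|x|}8,\qquad \pi'(x,1)=\frac{\eta(x)}{2\eta'(x)},\qquad \pi'(x,0)=\frac{1-\eta(x)}{2(1-\eta'(x))}.$$
The function $\pi'$ is Lipschitz in $x$ and takes values in $[1/3,1]$. Both laws satisfy A1–A3 and M($\infty$). Yet $\eta'\ne\eta$ almost everywhere, and the two values of $P\{Y=1\}$ differ.

Nor is it enough to ignore the missingness. With the same $\eta$ and with $\pi(x,1)=0.2$, $\pi(x,0)=0.9$, the best classifier for the complete cases is identically zero.

EXAMPLE 3. *[The roles of A2 and A3.]* The constant models $\eta=1/3$, $(\pi(\cdot,0),\pi(\cdot,1))=(3/8,3/4)$ and $\eta=2/3$, $(\pi(\cdot,0),\pi(\cdot,1))=(3/4,3/8)$ give the same data and opposite decisions. Hence A3 cannot be omitted. Placing them on $[2,3]$, beside the first model of Example 2 on $[-1,1]$, shows the same for A2.

## 4 Proofs

We start with five lemmas.

**Lemma 1.** *Let $|\phi|\le1$, and let $U$ be a function of one observation with $|U|\le2W|\phi(X)|$. For $0<u\le1$ and $q>0$,*
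$$P\{P_nU-EU\ge u(E|\phi|+q)\}\le\exp\{-nu^2q/(11W^2)\}.$$

PROOF OF LEMMA 1. Put $z=E|\phi|+q$. Then $\operatorname{Var}U\le4W^2z$ and $|U-EU|\le4W$. Bernstein's inequality gives the bound $\exp\{-nu^2z^2/(8W^2z+8Wuz/3)\}$, and $z\ge q$. □

**Lemma 2.** *Under the conditions of Theorem 2, the following holds with the probability stated there. The accurate candidate $\omega$ passes, and*
$$\mu(F)\le2P_n(F)+b\tag{10}$$
*for each set $F$ in (3) belonging to an ordered pair that contains $\omega$.*

PROOF OF LEMMA 2. Outside the set in (6),
$$|E[R_\omega\mid X]|\le\zeta/2,\qquad E[\sigma M_\omega\mid X]\ge|\Delta|-\zeta/2.$$
On that set we use $|R_\omega|\le W$ and $\sigma M_\omega\ge|\Delta|-2W$.

Fix a test function $\phi$. The variable $U=\pm\phi R_\omega-\zeta|\phi|$ has $EU\le-\frac\zeta2E|\phi|+\frac\zeta2b$. If (4) fails, then $P_nU>\zeta b$ for one of the signs, and hence
$$P_nU-EU\ge\tfrac\zeta2(E|\phi|+b).$$

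Next let $(u,q)$ be $(t,a)$ or $(\tau,b)$. We have $|\Delta|\ge3u-3uI\{|\Delta|\le3u\}$, $\zeta\le u$ and $b\le q$. Therefore
$$E\big[|\phi|(\sigma M_\omega-u)\big]\ge uE|\phi|-3uG(3u)-\zeta b\ge uE|\phi|-4uq.$$
A failure of (5) thus requires a downward deviation of at least $u(E|\phi|+q)$.

Finally, a failure of (10) requires $\mu(F)-P_n(F)\ge(\mu(F)+b)/2$.

By Lemma 1, each of these events has probability at most $\exp\{-n\zeta^2b/(44W^2)\}$. There are at most $10N$ test functions, with four events each, and at most $4N$ sets. □

**Lemma 3.** *If $\omega$ and $\omega'$ both pass, then the sets in (3) satisfy $P_n(S)\le11b$ and $P_n(B)\le7W^2a$.*

PROOF OF LEMMA 3. Checking the three cases $\delta=0$, $(\delta,Y)=(1,0)$ and $(\delta,Y)=(1,1)$ gives the identities
$$DM_\omega=Q(1+R_{\omega'})-T(1+R_\omega),\tag{11}$$
$$QM_{\omega'}-TM_\omega=D(1+R_\omega).\tag{12}$$
By (11) and the definition of $S$,
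$$I_S\,\sigma M_\omega\le\frac\tau4I_S+\frac{2W^2}{t_0}\big(\phi_2R_{\omega'}-\phi_3R_\omega\big).$$
Average over the sample. Apply (5) on the left and (4) on the right, noting that $|\phi_2|,|\phi_3|\le I_S$ and $4W^2\zeta/t_0=\tau/4$. This gives
$$\tau P_n(S)-5\tau b\le\frac\tau4P_n(S)+\frac\tau4\big(P_n(S)+b\big),$$
so $P_n(S)\le11b$.

On $B$ we have $\sigma=-1$, $\sigma'=1$ and $D(1+R_\omega)\le2t_0W=t$. Hence (12) yields
$$\phi_4\,\sigma'M_{\omega'}+\phi_5\,\sigma M_\omega\le\frac{t}{2W^2}I_B.$$
Since $\phi_4+\phi_5\ge2I_B/W^2$, condition (5) shows that the sample average of the left side is at least $2tP_n(B)/W^2-10ta$. Thus $P_n(B)\le7W^2a$. □

The next lemma is the geometric step. It shows that the small sets of Lemma 3 separate the region of disagreement from the rest of the space.

**Lemma 4.** *Assume A2. For any candidates $\omega,\omega'$, let $A=\{\psi=0,\psi'=1\}$. Let $S,B$ be as in (3), let $S'$ be the set $S$ of the reversed pair, and put $Z=S\cup S'$. Define*
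$$h_1=\Big(\frac{t\tau}{32\Lambda W^4}\Big)^{1/s},\qquad h_2=\Big(\frac{t}{16\Lambda W^4}\Big)^{1/s}.$$
*Then*
$$\min\{\mu(A),1-\mu(A)\}\le\Big(1+\frac{3\kappa}{h_2}\Big)\mu(Z\cup B)+\frac{3\kappa}{h_1}\mu(Z).$$

PROOF OF LEMMA 4. Each weight is bounded by $W$ and is $s$-Hölder with constant $\Lambda W^2$. With $Q'=2w_0'w_1'$, the functions $D$, $Q-T$ and $T-Q'$ are therefore $s$-Hölder with constant $8\Lambda W^3$.

On $H:=\{D\ge t_0\}\setminus Z$ we have
$$\sigma(Q-T)>\tau t_0/4,\qquad \sigma'(T-Q')>\tau t_0/4.$$
If two points of $H$ have different values of $(\psi,\psi')$, then $Q-T$ or $T-Q'$ differs between them by more than $\tau t_0/2$. Their distance then exceeds $h_1$. Hence
$$x\in H\setminus A\ \Longrightarrow\ \operatorname{dist}(x,A\cap H)\ge h_1.\tag{13}$$
The Hölder bound on $D$ gives
$$D(x)>2t_0\ \Longrightarrow\ \operatorname{dist}(x,\{D\le t_0\})\ge h_2.\tag{14}$$

Let $\chi(r)=\min\{1,(2-3r)_+\}$, and define
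$$f_1=\chi\big(\operatorname{dist}(\cdot,A\cap H)/h_1\big),\qquad f_2=1-\chi\big(\operatorname{dist}(\cdot,\{D\le t_0\})/h_2\big),\qquad f=f_1f_2.$$
The distance to the empty set is taken to be infinite. Each $f_i$ has values in $[0,1]$ and is Lipschitz with constant $3/h_i$.

By (13), on $H$ we have $f_1=I_A$ and $|\nabla f_1|=0$. On $\{D\le t_0\}$ we have $f_2=0$, and by (14), $f_2=1$ on $\{D>2t_0\}$. On both of these sets $|\nabla f_2|=0$.

A point outside $Z$ with $D>t_0$ lies in $H$, and a point of $A$ outside $B$ has $D>2t_0$. Consequently $f=I_A$ outside $Z\cup B$, and
$$|\nabla f|\le f_2|\nabla f_1|+f_1|\nabla f_2|\le\frac3{h_1}I_Z+\frac3{h_2}I_{Z\cup B}.$$
The lemma now follows from A2, because
$$\min\{\mu(A),1-\mu(A)\}=\inf_z\int|I_A-z|\,d\mu\le\mu(Z\cup B)+\inf_z\int|f-z|\,d\mu.\qquad\square$$

PROOF OF REMARK 1. Assumption A2 is used only in Lemma 4. Under M($\infty$), $h_1$ is the same at all levels. By compactness, open balls of radius $h_1/12$ centered in the support have mass at least some $m_0\in(0,1]$.

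Suppose that both $A$ and its complement have positive mass outside $Z\cup B$. Then $f$ takes the values $0$ and $1$ on the support. By connectedness it equals $1/2$ at some point of the support. As $f$ is Lipschitz with constant $6/h_1$, the open ball of radius $h_1/12$ around that point lies in $Z\cup B$, and so $\mu(Z\cup B)\ge m_0$.

In all cases, therefore, $\min\{\mu(A),1-\mu(A)\}\le\mu(Z\cup B)/m_0$. This bound replaces Lemma 4 in what follows. □

PROOF OF THEOREM 2. Work on the event of Lemma 2, and let $\omega'$ pass. Lemma 3 and (10) give $\mu(Z)\le46b$ and $\mu(B)\le15W^2a$. By Lemma 4, the set $A=\{\psi=0,\psi'=1\}$ satisfies
$$\min\{\mu(A),1-\mu(A)\}\le c_8\big(at^{-1/s}+b(t\tau)^{-1/s}\big).$$
We may assume $b\le\rho$, since otherwise (7) holds with $c_1=1/\rho$. By (6), $\mu\{\psi\ne\psi_B\}\le b/2$. Then A3 gives $1-\mu(A)\ge\mu\{\psi=1\}\ge\rho/2$, and so
$$\mu(A)\le(2/\rho)\min\{\mu(A),1-\mu(A)\}.$$
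The same argument for the reversed pair bounds $\mu\{\psi=1,\psi'=0\}$, now using $\mu\{\psi=0\}\ge\rho/2$. Adding the two bounds and $b/2$ gives (7). □

PROOF OF THEOREM 1. Part (ii) is Example 1. For part (i), let $\mathcal C$ consist of the two true pairs, and let $\bar G$ be the sum of the two margin functions. Given $0<\tau\le t\le1$, take
$$a=\bar G(3t)+t^{2/s},\qquad b=\bar G(3\tau)+\tau^{2/s}.$$
Apply Theorem 2 under each law. The data have the same distribution under both, so for large $n$ the two events intersect. On the intersection both candidates pass. Hence (7) bounds the mass of the set where the two best classifiers differ. Let $\tau\downarrow0$ and then $t\downarrow0$. □

**Lemma 5.** *Assume A1–A3 and M($\alpha$), with $1/s<\alpha\le\infty$. For each $0<\varepsilon<1$ there is a level $j$, depending only on $\varepsilon$ and the constants, with $\zeta_j\ge c_9\varepsilon^\nu$ and $\zeta_j^2b_j\ge c_9\varepsilon^{1/\theta}$, such that the following holds. If a nonrandom list of $N$ candidates contains one that is accurate at level $j$, then*
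$$P\{L_n(\widehat\psi_n)-L^*>\varepsilon\}\le88N\exp\{-c_{10}n\varepsilon^{1/\theta}\}.$$

PROOF OF LEMMA 5. Put $\varepsilon_j=r^j$, where $r=2^{-(\alpha-1/s)}$ for finite $\alpha$ and $r=1/2$ for $\alpha=\infty$. For finite $\alpha$, the definitions give
$$t_j^{\alpha-1/s}=\tau_j^\alpha(t_j\tau_j)^{-1/s}=\varepsilon_j,\qquad t_j\tau_j=\varepsilon_j^\nu,\qquad t_j^2\tau_j^{2+\alpha}=\varepsilon_j^{1/\theta}.\tag{15}$$
In both cases, every level satisfies the conditions on $G$ in Theorem 2, and the right side of (7) is at most $c_{11}\varepsilon_j$ with $c_{11}\ge1$. Also, $\zeta_j$ and $\zeta_j^2b_j$ are constant multiples of $\varepsilon_j^\nu$ and $\varepsilon_j^{1/\theta}$, and $r^{1/\theta}\le1/2$.

Let $j\ge1$ be the smallest index with $c_{11}\varepsilon_j\le\varepsilon$. Then $\varepsilon_j\ge r\varepsilon/c_{11}$. Choose $c_{12}\le1$ so that $\zeta_i^2b_i/(44W^2)\ge c_{12}\varepsilon_i^{1/\theta}$ for all $i$, and put $z=c_{12}n\varepsilon_j^{1/\theta}$. It suffices to prove the bound $88Ne^{-z}$. We may assume $z\ge1$, which implies $n\ge2^j\ge j$.

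A candidate that is accurate at level $j$ is accurate at all earlier levels. Apply Theorem 2 at levels $1,\dots,j$. The total failure probability is at most
$$44N\sum_{i\ge0}e^{-2^iz}\le88Ne^{-z}.$$
Outside the failure event the accurate candidate has $J(\omega)\ge j$, so the selected candidate passes level $j$. Now use (7) and (2). □

PROOF OF THEOREM 3. Let $\Psi_0$ consist of the indicators of finite unions of sets from a countable base of $\mathcal X$. By outer regularity of $\mu$, these approximate $\psi_B$ in $\mu$-probability.

Restrict the members of $\Pi$ to a countable dense subset of $\mathcal X$. The restrictions form a subset of the separable metrizable space $[0,1]^{\mathbb N}$, and so have a countable dense subset. By equicontinuity, the corresponding countable class $\Pi_0\subset\Pi$ approximates each member of $\Pi$ pointwise on $\mathcal X$, and hence in $\mu$-probability.

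Enumerate $\Psi_0\times\Pi_0$. For each level, some member of this sequence is accurate, and it is among the first $n$ once $n$ is large. Lemma 5 with $N=n$ gives the bound, with $c_2=c_{10}/2$. The Borel–Cantelli lemma gives almost sure convergence. □

PROOF OF THEOREM 4. Split the data into parts of sizes $m=\lfloor n/2\rfloor$ and $\ell=n-m$, and let $j$ be as in Lemma 5. Choose one member of $\Psi$ for each labeling that $\Psi$ induces on $X_1,\dots,X_m$. By Sauer's lemma this gives at most $(n+1)^V$ classifiers. Pair each of them with each center of a smallest $\zeta_j/(2W^2)$-cover of $\mathcal F$. Compute the proposed classifier from this list and the remaining $\ell$ observations.

We use the Vapnik–Chervonenkis bound for the error-free case (Devroye et al. (1996, Theorem 12.7)), applied to the labels $\psi_B(X_i)$. It states that a member $\psi$ of $\Psi$ chosen to agree with $\psi_B$ at $X_1,\dots,X_m$ has $\mu\{\psi\ne\psi_B\}>u$ with probability at most $2(2m+1)^V2^{-mu/2}$. Take
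$$u=\frac{\zeta_jb_j}{2W}\ge\frac{c_9\varepsilon^{1/\theta}}{2W}.$$
Some center $p$ of the cover satisfies $|1/p-1/\pi|\le\zeta_j/2$ everywhere. So, outside the event just bounded, the list contains a candidate that is accurate at level $j$. Applying Lemma 5 conditionally on the first part proves the exponential bound.

Under M($\infty$), $\zeta_j$ does not depend on $j$, so the classifier does not depend on $\varepsilon$. Integrating the bound over $\varepsilon$ gives (9). □

PROOF OF THEOREM 5. For part (i), the true pair is accurate at every level. Integrating the bound of Lemma 5 gives
$$E\big[(L_n(\widehat\psi_n)-L^*)^{1/\theta}\big]\le\frac{1+\log(88N)}{c_{10}n},$$
and Jensen's inequality completes the proof. We prove part (ii) in four steps.

*Step 1: the covariates.* Let $\mathcal X$ be the union of the $k$ nonnegative coordinate half-axes of $\mathbb R^k$. Under $\mu$, a half-axis is chosen uniformly and $\|X\|$ is standard exponential. Integrating along each half-axis gives $\int|f-f(0)|\,d\mu\le\int|\nabla f|\,d\mu$. Thus A2 holds with $\kappa=1$.

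Put
$$v=\min\{e^{-2},2^{-(\alpha-1/s)}\}\,(k/n)^\theta,\qquad t=v^{s/(\alpha s-1)},\qquad \tau=t^{\alpha s/(\alpha s-1)}.$$
Then $\tau\le t\le1/2$ and, as in (15),
$$v=t^{\alpha-1/s},\qquad vt^{1/s}=\tau^{\alpha-1/s},\qquad t^2\tau^{2+\alpha}=v^{1/\theta}\le k/n.\tag{16}$$
Let $z=z(x)$ be $\langle\|x\|-\log(1/v)\rangle^s$, truncated to $[-1,1]$. Then $z=-1$ on $\{\|x\|\le1\}$, and
$$\mu\{z=1\}=v/e,\qquad \mu\{|z|\le u\}\le2ev\,u^{1/s}\quad(0<u<1).\tag{17}$$

*Step 2: two models on a half-axis.* Define
$$\lambda=\frac{(t+z)_+}{8},\qquad \widetilde\Delta=-\frac{\operatorname{sgn}z}{16}\min\Big\{\frac{|z|}t,\ t+|z|\Big\}.$$
In model 0, take $\pi\equiv1/2$ and $\Delta=\Delta^{(0)}$. Here $\Delta^{(0)}=-1/2$ on $\{\|x\|\le1\}$, and elsewhere
$$\Delta^{(0)}=-\frac{\operatorname{sgn}z}{16}\min\Big\{\max\Big(\frac{|z|}t,\tau\Big),\ t+|z|\Big\}.$$
Put $\xi=\lambda(\Delta^{(0)}-\widetilde\Delta)$. In model 1, take
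$$\frac1{\pi(x,y)}=2\big[1-\lambda\widetilde\Delta+(2y-1)\lambda\big],\qquad \Delta=\Delta^{(1)}:=\frac{(1-\lambda\widetilde\Delta)\Delta^{(0)}+\lambda}{1+\xi}.$$
The two models coincide where $\lambda=0$, in particular on $\{\|x\|\le1\}$. We have
$$0\le\lambda\le\tfrac3{16},\qquad |\widetilde\Delta|\le\tfrac3{32},\qquad |\lambda\widetilde\Delta|\le\tfrac1{32},\qquad |\xi|\le\tfrac{t\tau}{64}\,I\{|z|<t\tau\}.\tag{18}$$
Direct multiplication gives
$$(1+\xi)(1\pm\Delta^{(1)})=(1-\lambda\widetilde\Delta\pm\lambda)(1\pm\Delta^{(0)}).\tag{19}$$
Hence $|\Delta^{(1)}|<1$, and model 1 is well defined. Choosing one of the two models on each half-axis gives $2^k$ laws. Let $\mathcal C$ be the list of their pairs $(\psi_B,\pi)$.

*Step 3: the assumptions.* By (18), $3/2\le1/\pi\le3$. As a function of $z$, $\widetilde\Delta$ has absolute slope $1/(16t)$ on $\{|z|<t^2/(1-t)\}$, where $\lambda\le t/4$. Elsewhere its absolute slope is $1/16$. Therefore $\lambda\widetilde\Delta$ is Lipschitz in $z$ with constant $1/32$, and $\pi$ is Lipschitz in $z$ with constant $1/4$. So $\pi$ is $s$-Hölder with constant $1/2$ on each half-axis. Passing through the origin gives the constant $1$ on $\mathcal X$. This proves A1.

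Where $z\ge0$, we have $-\lambda/2\le\Delta^{(0)}<0$, and (18) gives $\Delta^{(1)}\ge\lambda/3$. Where $z<0$ and $\|x\|>1$, we have $\Delta^{(1)}\ge\Delta^{(0)}/2>0$. Thus $|\Delta^{(1)}|\ge|\Delta^{(0)}|/2$ everywhere, and the two best classifiers differ exactly on $\{z\ge0\}$. Both equal $0$ on $\{\|x\|\le1\}$ and $1$ on $\{1<\|x\|<2\}$. Each of these sets has mass above $1/5$, which proves A3.

For the margin condition, note that $|\Delta^{(0)}|\ge\tau/16$. If $\tau\le u\le1/2$, then (17) and (16) give
$$\mu\{|\Delta^{(0)}|\le u/16\}\le2ev(tu)^{1/s}+2ev\,u^{1/s}I\{u\ge t\}\le4e\,u^\alpha.$$
Hence each of the $2^k$ laws has $G(u)\le4e(32u)^\alpha$ for $u\le1/64$. So M($\alpha$) holds with $C_0=11\cdot64^\alpha$.

*Step 4: Assouad's argument.* By (19), the probabilities $P\{\delta=1,Y=y\mid X=x\}$ in model 1 are those of model 0 divided by $1+\xi$. In model 0, $P\{\delta=1\mid X=x\}=1/2$. The conditional $\chi^2$ divergence of the observation in model 1 from that in model 0 is therefore $\xi^2/(1+\xi)^2$.

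Consider two laws that differ on one half-axis. By (16)–(18), the Kullback–Leibler divergence between their laws of $\mathbb D_n$ is at most
$$n\Big(\frac{t\tau}{63}\Big)^2\frac{2ev(t\tau)^{1/s}}{k}=\frac{2e}{63^2}\cdot\frac{n\,t^2\tau^{2+\alpha}}{k}\le\frac1{700}.$$
By Pinsker's inequality, their total variation distance is below $1/2$.

On this half-axis the set $\{z=1\}$ has mass $v/(ek)$. There the two best classifiers differ, and $|\Delta|\ge1/32$ in both models. At each point of the set, the two probabilities that a given classifier disagrees with $\psi_B$ add up to at least $1/2$. Average (2) over the $2^k$ laws and sum over the half-axes. This gives
$$\sup_{\mathcal P(\mathcal C)}\{EL_n-L^*\}\ge k\cdot\frac{v}{ek}\cdot\frac1{32}\cdot\frac14=\frac{v}{128e}\ge c_7(\log N/n)^\theta.\qquad\square$$

## References

Audibert, J.-Y., Tsybakov, A.B. (2007) Fast learning rates for plug-in classifiers. *Ann. Statist.* 35, 608–633.

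Birgé, L. (1983) Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete* 65, 181–237.

Bobkov, S.G. (1999) Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27, 1903–1921.

Cui, Y., Tchetgen Tchetgen, E. (2021) On a necessary and sufficient identification condition of optimal treatment regimes with an instrumental variable. arXiv:2010.03390.

Devroye, L., Györfi, L., Lugosi, G. (1996) *A Probabilistic Theory of Pattern Recognition.* Springer, New York.

Hahn, J., Todd, P., van der Klaauw, W. (2001) Identification and estimation of treatment effects with a regression-discontinuity design. *Econometrica* 69, 201–209.

Kim, D., Lee, Y.J. (2025) Point-identifying semiparametric sample selection models with no excluded variable. arXiv:2502.05353.

Kim, J.K., Yu, C.L. (2011) A semiparametric estimation of mean functionals with nonignorable missing data. *J. Am. Statist. Assoc.* 106, 157–165.

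Li, W., Miao, W., Tchetgen Tchetgen, E. (2023) Nonparametric inference about mean functionals of nonignorable nonresponse data without identifying the joint distribution. arXiv:2110.05776.

Mammen, E., Tsybakov, A.B. (1999) Smooth discrimination analysis. *Ann. Statist.* 27, 1808–1829.

Massart, P., Nédélec, É. (2006) Risk bounds for statistical learning. *Ann. Statist.* 34, 2326–2366.

Miao, W., Ding, P., Geng, Z. (2016) Identifiability of normal and normal mixture models with nonignorable missing data. *J. Am. Statist. Assoc.* 111, 1673–1683.

Mojirsheibani, M. (2021) On classification with nonignorable missing data. *J. Multivariate Anal.* 184, 104755. (Statements and numbering cited here follow the author's manuscript.)

Mojirsheibani, M., Pouliot, W., Shakhbandaryan, A. (2022) On regression and classification with possibly missing response variables in the data. arXiv:2212.02867.

Paciorek, C.J. (2010) The importance of scale for spatial-confounding bias and precision of spatial regression estimators. *Statist. Sci.* 25, 107–125.

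Shao, J., Wang, L. (2016) Semiparametric inverse propensity weighting for nonignorable missing data. *Biometrika* 103, 175–187.

Sportisse, A., Schmutz, H., Humbert, O., Bouveyron, C., Mattei, P.-A. (2023) Are labels informative in semi-supervised learning? Estimating and leveraging the missing-data mechanism. arXiv:2302.07540.

Tsybakov, A.B. (2004) Optimal aggregation of classifiers in statistical learning. *Ann. Statist.* 32, 135–166.

Wei, C., Shen, K., Chen, Y., Ma, T. (2021) Theoretical analysis of self-training with deep networks on unlabeled data. *International Conference on Learning Representations.*

Yatracos, Y.G. (1985) Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13, 768–774.
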